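\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\rH}{\hat\rho_{\mathrm{H}}}
\newcommand{\rML}{\hat\rho_{\mathrm{MLE}}}

\begin{document}

\title{Sharp Likelihood and Risk Bounds for Hedged Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hedged maximum likelihood (HMLE) estimates a $d$-dimensional quantum state by maximizing the likelihood times $\det(\rho)^\beta$. Blume-Kohout proved that this retains a fraction $e^{-d\beta}$ of the maximum likelihood. This paper finds the exact worst-case fraction for $N$ samples, $[(N+\beta)/(N+d\beta)]^N$, and turns the underlying inequality into a guarantee of accuracy. For $d\geq3$, the largest ratio of HMLE's worst-case relative entropy risk to the minimax risk, over all non-adaptive single-copy measurements and all $N$, has exact order $\sqrt{d(d+\beta)}\,\log(d+d^2/\beta)$. For the uniform measurement and large $N$, the best $\beta$ has order $d$. That choice is within an absolute constant of the best non-adaptive single-copy protocol, while the customary $\beta=\frac12$ loses a factor $\log d$.
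\end{abstract}

\maketitle

An estimate of a quantum state should fit the data, and it should predict measurements that have not yet been made. Maximum likelihood estimation (MLE) \cite{Hradil} is built for the first task. It can fail completely at the second, because its estimates often have zero eigenvalues. Blume-Kohout's remedy \cite{BK} is to report the state $\rH$ that maximizes $\cL(\rho)\det(\rho)^\beta$, where $\cL$ is the likelihood and $\beta>0$. He proved that little fit is lost,
\begin{equation}\label{eq:old}
\cL(\rH)/\cL(\rML)\geq e^{-d\beta},
\end{equation}
and gave numerical evidence, for one qubit, that $\rH$ predicts well.

This paper sharpens Eq.~\ref{eq:old} to its optimal form, and uses it to prove a predictive guarantee in every dimension. {\bf For $\frac12\leq\beta\leq d$, whichever single-copy measurements are fixed in advance and however many there are, no estimator beats HMLE's worst-case relative entropy risk by more than a factor $O(d\log d)$. This order cannot be improved.} The main text states four results precisely, and the appendices prove them.

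\textbf{Background:} A \emph{scheme} $\cM$ is a list of $N\geq1$ POVMs on $\CC^d$, $d\geq 2$, chosen in advance and applied to one copy of $\rho$ each. They may differ, and they need not be informationally complete. Write the $i$th as $E_i(x)\mu_i(dx)$ with $\Tr E_i(x)=1$, so that its outcome has density $p_{i,\rho}(x)=\Tr[\rho E_i(x)]$ and $\cL(\rho)=\prod_i p_{i,\rho}(x_i)$.

The risk of an estimator $\hat\rho$ is $R(\hat\rho,\rho)=\E_\rho D(\rho\|\hat\rho)$, where $D(\rho\|\sigma)=\Tr[\rho(\log\rho-\log\sigma)]$. Let $R_\beta(\rho)$ be the risk of HMLE, and $\bar R_\beta=\sup_\rho R_\beta(\rho)$. The benchmarks for a given scheme are the minimax risk and its local version \cite{DL,CL},
\[
R^*=\inf_{\hat\rho}\sup_\rho R(\hat\rho,\rho),\qquad
R^*(\rho)=\sup_\sigma\inf_{\hat\rho}\max\{R(\hat\rho,\rho),R(\hat\rho,\sigma)\}.
\]
The second is the risk of an estimator who is told that the state is either $\rho$ or one hardest alternative. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $f\asymp g$ means $cg\leq f\leq Cg$.

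The closest earlier work is by Ferrie and Blume-Kohout \cite{FBK}. They proved a lower bound of order $N^{-1/2}$ on $R^*$ for a fixed discrete measurement. They also found numerically that HMLE is nearly minimax for Pauli measurements on a qubit. Near-minimax estimators for arbitrary schemes are known for a linear functional of $\rho$, such as its fidelity with a pure state \cite{JN,Seshadri}. For the whole state and well-chosen measurements, projected least squares attains trace-norm error $O(\sqrt{d^3/N})$ \cite{GKKT}, and an online likelihood method does so up to logarithms \cite{LT}. Adaptive protocols attain relative entropy error $d^3/N$ up to logarithms \cite{FO}, but they do not apply to data from a given scheme. I know of no earlier finite-sample theorem comparing HMLE's relative entropy risk with $R^*$.

\textbf{Hedging and Likelihood:} The first result compares $\rH$ with every state, including $\rML$.

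\emph{Result 1. For all data, all $\beta>0$ and every state $\sigma$,}
\begin{equation}\label{eq:like}
\frac{\cL(\sigma)}{\cL(\rH)}\leq\left[1+\frac{\beta}{N}\left(d-\Tr[\sigma\rH^{-1}]\right)\right]^N
\leq\left(\frac{N+d\beta}{N+\beta}\right)^N<e^{(d-1)\beta}.
\end{equation}
\emph{For every $N$, $d$ and $\beta$, there are data for which $\sigma=\rML$ makes the first two inequalities equalities.}

The short proof is in Appendix A. For a qubit, it halves the exponent in Eq.~\ref{eq:old}. The term $\Tr[\sigma\rH^{-1}]$ matters more, however. It says that any state that fits the data well is bounded above by a moderate multiple of $\rH$. The true state usually fits well, so $\rH$ cannot badly underestimate the probability of any event, measured or not.

\textbf{Performance:} The main result determines how far HMLE can fall behind an estimator tailored to the scheme.

\emph{Result 2. For every $d\geq3$ and $\beta>0$,}
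\begin{equation}\label{eq:main}
\sup_{N,\,\cM}\ \frac{\bar R_\beta}{R^*}\ \asymp\ \sqrt{d(d+\beta)}\,\log\!\left(d+\frac{d^2}{\beta}\right).
\end{equation}

Appendices B--D prove the upper bound, and Appendix E constructs schemes that attain it. Worst-case optimality could hide poor behavior at easy states, as it does for exactly minimax estimators \cite{FBK}. For HMLE there is also a guarantee at each state, with a larger factor.

\emph{Result 3. For every $d\geq2$, $\beta>0$, scheme and state $\rho$,}
\begin{equation}\label{eq:local}
R_\beta(\rho)\leq C\,d^2(d+\beta)^2\log\!\left(d+\frac{d^2}{\beta}\right)R^*(\rho).
\end{equation}

This is proved in Appendix C. Since $R^*(\rho)\leq R^*$, it also covers qubits. For them, HMLE with $\beta=\frac12$ is within an absolute constant of both benchmarks, for every scheme and every state.

For well-spread measurements, the factor in Eq.~\ref{eq:main} can be avoided altogether. The \emph{uniform POVM} is $d\proj{\psi}\nu(d\psi)$, with $\nu$ the Haar probability measure on unit vectors. A \emph{3-design POVM} has the same form, with any $\nu$ that gives $\proj{\psi}^{\otimes3}$ its Haar average.

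\emph{Result 4. If every copy is measured with the same 3-design POVM, then for all $d\geq2$, $N$ and $\beta>0$,}
\begin{equation}\label{eq:design}
\bar R_\beta\leq C\,d\,\sqrt{\frac{d+\beta}{N}}\,\log\!\left(2+\frac d\beta\right).
\end{equation}
\emph{For the uniform POVM, $d\geq3$ and fixed $\beta$, this order is exact:}
\begin{equation}\label{eq:designlow}
\liminf_{N\to\infty}\sqrt N\,\bar R_\beta\geq c\,d\,\sqrt{d+\beta}\,\log\!\left(2+\frac d\beta\right).
\end{equation}
\emph{Moreover, every scheme with $d\geq3$ and $N\geq d^3$ has $R^*\geq c\sqrt{d^3/N}$.}

These three statements are proved in Appendices C, E and F. Up to a logarithm, the last follows from Haah et al.\ \cite{Haah}, and it serves here only as the benchmark. HMLE with $\beta=d$ attains it up to an absolute constant. For the uniform POVM and large $N$, smaller $\beta$ loses a factor of order $\log(2+d/\beta)$, and larger $\beta$ loses a factor of order $\sqrt{\beta/d}$.

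\textbf{Discussion:} The upper bound in Eq.~\ref{eq:main} uses a property of quantum state space that the probability simplex lacks. Suppose two states are hard to distinguish with a given scheme. If $d\geq3$, a fixed fraction of their difference can be moved to a boundary point where it is still hard to detect, and where it changes the small eigenvalues at first order. There, relative entropy is linear in the error. So $R^*$ controls trace distance, rather than its square. This extends the ``sampling mismatch'' of Ref.~\cite{FBK} to every scheme and every direction, with constants independent of $d$.

The lower bound shows how HMLE loses ground. If a scheme couples one poorly measured eigenvalue to $d-2$ tiny ones, then fitting and hedging the tiny ones pushes that eigenvalue toward zero. Constrained least squares can also be far from minimax \cite{Chatterjee}, but here the positivity constraint and the hedging function push together.

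Finally, $\beta\asymp d$ is much stronger hedging than the $\beta\approx\frac12$ proposed in Ref.~\cite{BK}, but it remains plausible. By Eq.~\ref{eq:like}, $\beta=d/2$ costs less than $d(d-1)/2$ in log-likelihood on every dataset. By Wilks' theorem \cite{vdV}, a full-rank true state itself trails the MLE by about $(d^2-1)/2$ when an informationally complete POVM is repeated many times.

\textbf{Conclusions:} The worst-case likelihood cost of hedging is now known exactly, and its worst-case cost in accuracy is known up to absolute constants. For the uniform POVM, Result 4 also answers, to the same precision, the question of the best $\beta$ raised in Ref.~\cite{BK}. I have not optimized the constants, so these bounds do not select a numerical $\beta$ for small systems. The lower bounds on $\bar R_\beta$ hold $\beta$ fixed as $N$ grows. I do not claim that the factor in Eq.~\ref{eq:local} is sharp, and the risk bounds do not cover adaptive or collective measurements.

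\appendix

\section{Appendix A}

This appendix proves Result 1. The exponent $d\beta$ in Eq.~\ref{eq:old} is the standard duality gap of a logarithmic barrier \cite{BV}. I refine it with the gradient bound on the likelihood that is used in stopping rules \cite{Cover,GKG}.

Let $E_1,\dots,E_N$ be the observed effects. The function $\log\cL+\beta\log\det$ is strictly concave on positive definite states and tends to $-\infty$ at the boundary. So $\rH$ is unique and positive definite, and
\[
\Gamma+\beta\rH^{-1}=(N+d\beta)\Id,\qquad \Gamma=\sum_i\frac{E_i}{\Tr[\rH E_i]},
\]
where the Lagrange multiplier is found by tracing against $\rH$. The arithmetic--geometric mean inequality gives
\[
\frac{\cL(\sigma)}{\cL(\rH)}=\prod_i\frac{\Tr[\sigma E_i]}{\Tr[\rH E_i]}\leq\left(\frac{\Tr[\sigma\Gamma]}{N}\right)^N,
\]
which is the first inequality in Eq.~\ref{eq:like}.

Since $\Gamma\geq0$, every eigenvalue of $\rH$ is at least $\beta/(N+d\beta)$. They sum to one, so none exceeds $(N+\beta)/(N+d\beta)$. Hence $\Tr[\sigma\rH^{-1}]\geq(N+d\beta)/(N+\beta)$, which gives the second inequality. The third follows from $1+x\leq e^x$.

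If every $E_i$ equals $\proj0$, then $\cL(\rML)=1$ and $\langle0|\rH|0\rangle=(N+\beta)/(N+d\beta)$, so equality holds.

\section{Appendix B}

Here Result 1 is applied to the true state $\rho$. Define
\[
h(\rho,\sigma)^2=\sum_i h_i^2,\qquad h_i^2=\int\left(\sqrt{p_{i,\rho}}-\sqrt{p_{i,\sigma}}\right)^2d\mu_i,\qquad A=d(d+\beta).
\]
Then $h$ obeys the triangle inequality, and $h^2$ is convex in each argument. I will show that for every scheme and every $\rho$ there is a random variable $U\geq1$ such that
\begin{equation}\label{eq:control}
h(\rho,\rH)^2\leq12AU,\qquad K:=\Tr[\rho\rH^{-1}]\leq AU/\beta,\qquad \E U^3\leq C.
\end{equation}

Put $\Lambda(\sigma)=\log[\cL(\sigma)/\cL(\rho)]$, which is concave, and $H(\sigma)=h(\rho,\sigma)^2$. Let $W=\max_\sigma[\Lambda(\sigma)+H(\sigma)/12]\geq0$ and $m=d^2-1$. The main step is
\begin{equation}\label{eq:W}
\E e^{3W/16}\leq8^{m/2}.
\end{equation}
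Likelihood-ratio inequalities of this kind are classical \cite{WS}. The proof below combines an integrated square-root likelihood ratio \cite{Zhang} with the shrinking argument of Blum and Kalai \cite{BlumKalai}.

For a state $\omega$, write $\omega'=(\rho+\omega)/2$. Integrating over states $\omega$ with Lebesgue measure, set
\begin{gather*}
Z=\int e^{-H(\omega)/4},\qquad J=\int e^{\Lambda(\omega)/2+H(\omega)/4},\\
J'=\int e^{\Lambda(\omega')/8-H(\omega)/32},\qquad J''=\int e^{-\Lambda(\omega')/8-15H(\omega)/32}.
\end{gather*}
By independence, $\E e^{\Lambda(\omega)/2}=\prod_i(1-h_i^2/2)\leq e^{-H(\omega)/2}$, so $\E J\leq Z$. For probability densities $p$ and $q$,
\[
\int\frac{2p^2}{p+q}=1+\int\frac{(p-q)^2}{2(p+q)}\leq1+\int(\sqrt p-\sqrt q)^2 .
\]
Thus $\E e^{-\Lambda(\omega')}\leq e^{H(\omega)}$. Jensen's inequality gives $\E e^{-\Lambda(\omega')/8}\leq e^{H(\omega)/8}$, so $\E J''\leq Z$ too.

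Let $\sigma$ attain $W$, and put $\sigma'=\frac34\sigma+\frac14\omega'$. Convexity gives $h(\sigma,\sigma')\leq\frac12h(\sigma,\omega')$ and $H(\omega')\leq H(\omega)/2$. The triangle inequality then gives $h(\rho,\sigma)\leq2h(\rho,\sigma')+h(\rho,\omega')$, so $H(\sigma)\leq8H(\sigma')+H(\omega)$. With concavity of $\Lambda$,
\[
\tfrac12\Lambda(\sigma')+\tfrac14H(\sigma')\geq\tfrac38W+\tfrac18\Lambda(\omega')-\tfrac1{32}H(\omega).
\]
The affine map $\omega\mapsto\sigma'$ sends states to states and has Jacobian $8^{-m}$, so $J\geq8^{-m}e^{3W/8}J'$. Also $J'J''\geq Z^2$ by Cauchy--Schwarz. Therefore $e^{3W/16}\leq8^{m/2}\sqrt{JJ''}/Z$, and $\E\sqrt{JJ''}\leq Z$ proves Eq.~\ref{eq:W}.

Set $U=1+W/d^2$. By Jensen's inequality $\E e^{3(U-1)/16}\leq\sqrt8$, so $\E U^3\leq C$. Equation~\ref{eq:like} with $\sigma=\rho$ implies $\beta(K-d)\leq\Lambda(\rH)$. Hence
\[
\beta K+H(\rH)/12\leq d\beta+W\leq AU,
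\]
which proves Eq.~\ref{eq:control}.

\section{Appendix C}

This appendix converts Eq.~\ref{eq:control} into bounds on relative entropy, and proves Eqs.~\ref{eq:local} and \ref{eq:design}. The Hessian of $\Tr[\tau\log\tau]$ at $\tau>0$ is
\[
g_\tau(\Delta)=\int_0^\infty\Tr\left[\left((\tau+s)^{-1}\Delta\right)^2\right]ds
=\sum_{j,k}|\Delta_{jk}|^2\,\frac{\log\tau_j-\log\tau_k}{\tau_j-\tau_k},
\]
in an eigenbasis of $\tau$. It has four standard properties.
\begin{itemize}
\item[(i)] If $\tau\leq a\tau'$, then $g_{\tau'}\leq a g_\tau$. Indeed, $g$ is decreasing in $\tau$ and homogeneous of degree $-1$.
\item[(ii)] If $\pm\Delta\leq a\tau$, then $g_\tau(\Delta)\leq a\|\Delta\|_1$. Indeed, the positive map $X\mapsto\int_0^\infty(\tau+s)^{-1}X(\tau+s)^{-1}ds$ sends $\tau$ to $\Id$.
\item[(iii)] $g_\tau(\Delta)\leq\|\Delta\|_2\,\|\tau^{-1/2}\Delta\tau^{-1/2}\|_2$. The quotient above is at most $(\tau_j\tau_k)^{-1/2}$, and Cauchy--Schwarz applies.
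\item[(iv)] For a state $\tau$, traceless $\Delta$ and a nonzero projector $Q$, $g_\tau(\Delta)\geq(\Tr Q\Delta)^2/\Tr Q\tau$. This is the second-order form of data processing.
\end{itemize}

\emph{Upper bounds on $D$.} For states with $\rho+\sigma>0$, put $\Delta=\rho-\sigma$, $\tau=(\rho+\sigma)/2$ and $G(\rho,\sigma)=g_\tau(\Delta)$. If $\sigma>0$ and $\rho_t=\sigma+t\Delta$, Taylor's formula reads
\begin{equation}\label{eq:taylor}
D(\rho\|\sigma)=\int_0^1(1-t)\,g_{\rho_t}(\Delta)\,dt .
\end{equation}
If $\rho\leq\kappa\sigma$, then $(1-t)\tau\leq\min(\kappa,1/t)\rho_t$. So (i) and (ii) give
\begin{equation}\label{eq:rev}
D(\rho\|\sigma)\leq(1+\log\kappa)\,G(\rho,\sigma)\leq2(1+\log\kappa)\,\|\rho-\sigma\|_1 .
\end{equation}
This is a variant of the reverse Pinsker inequalities in Refs.~\cite{AE,FO}. For $\sigma=\rH$ we may take $\kappa=K$. Since $A/\beta\geq2$, Eq.~\ref{eq:control} gives
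\begin{equation}\label{eq:logK}
1+\log K\leq CU\log(A/\beta).
\end{equation}

For a second bound, let $x_j\geq-1$ be the eigenvalues of $\sigma^{-1/2}\Delta\sigma^{-1/2}$, and $K=\Tr[\rho\sigma^{-1}]=\sum_j(1+x_j)$. Then
\[
(1-t)^2\|\rho_t^{-1/2}\Delta\rho_t^{-1/2}\|_2^2=\sum_j\frac{(1-t)^2x_j^2}{(1+tx_j)^2}\leq\min\left(\frac d{t^2},\frac{d+K}t\right),
\]
because a term is at most $1$ if $x_j\leq0$, and at most $\min(1/t^2,x_j/t)$ otherwise. Insert (iii) into Eq.~\ref{eq:taylor} and split the integral at $t=d/(d+K)$:
\begin{equation}\label{eq:rev2}
D(\rho\|\sigma)\leq\sqrt d\,\|\rho-\sigma\|_2\left[2+\log(1+K/d)\right].
\end{equation}

\emph{A lower bound on risk.} Le Cam's two-point method gives
\begin{equation}\label{eq:two}
R^*\geq R^*(\rho)\geq G(\rho,\sigma)/128\qquad\text{whenever }\rho+\sigma>0\text{ and }h(\rho,\sigma)\leq1.
\end{equation}
To see this, note that the data distributions $P_\rho$ and $P_\sigma$ have affinity $\prod_i(1-h_i^2/2)\geq\frac12$. Their overlap $\int\min(dP_\rho,dP_\sigma)$ is at least half the squared affinity, hence at least $\frac18$. Every state on the segment from $\rho$ to $\sigma$ is at most $2\tau$. So by Eq.~\ref{eq:taylor} and (i), every state $\omega$ satisfies
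\[
D(\rho\|\omega)+D(\sigma\|\omega)=D(\rho\|\tau)+D(\sigma\|\tau)+2D(\tau\|\omega)\geq G(\rho,\sigma)/8 .
\]
The two risks of any estimator therefore sum to at least $G(\rho,\sigma)/64$.

\emph{Proof of Eq.~\ref{eq:local}.} Let $s=1/[1+h(\rho,\rH)^2]$ and $\sigma=(1-s)\rho+s\rH$. By convexity, $h(\rho,\sigma)\leq1$. Since $(\rho+\sigma)/2\leq\rho+\rH$, property (i) gives $G(\rho,\sigma)\geq s^2G(\rho,\rH)/2$. Equations~\ref{eq:rev} and \ref{eq:two}, followed by Eqs.~\ref{eq:control} and \ref{eq:logK}, now give
\[
D(\rho\|\rH)\leq256\,s^{-2}(1+\log K)\,R^*(\rho)\leq CA^2U^3\log(A/\beta)\,R^*(\rho).
\]
Take expectations.

\emph{Proof of Eq.~\ref{eq:design}.} Extend $p_{i,\rho}$ linearly to Hermitian matrices, and let $\cI_\tau(\Delta)=\sum_i\int p_{i,\Delta}^2/p_{i,\tau}\,d\mu_i$ be the Fisher information. Since $(\sqrt p+\sqrt q)^2\leq2(p+q)$, every scheme satisfies
\begin{equation}\label{eq:mid}
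\cI_{(\rho+\sigma)/2}(\rho-\sigma)\leq4h(\rho,\sigma)^2 .
\end{equation}
Write $\ev X=\langle\psi|X|\psi\rangle$. For a 3-design, a state $\tau$ and traceless $\Delta$, the Haar moment formulas give
\[
\E_\psi\ev\Delta^2=\frac{\|\Delta\|_2^2}{d(d+1)},\qquad
\E_\psi\ev\Delta^2\ev\tau=\frac{\|\Delta\|_2^2+2\Tr[\Delta^2\tau]}{d(d+1)(d+2)} .
\]
By Cauchy--Schwarz,
\[
\cI_\tau(\Delta)\geq Nd\,\frac{(\E_\psi\ev\Delta^2)^2}{\E_\psi\ev\Delta^2\ev\tau}\geq \frac N3\|\Delta\|_2^2
\]
(see Ref.~\cite{YXZ} for related Fisher information bounds). Equations~\ref{eq:control} and \ref{eq:mid} thus give $\|\rho-\rH\|_2^2\leq144AU/N$ and $K/d\leq(1+d/\beta)U$. Insert these into Eq.~\ref{eq:rev2} and take expectations.

\section{Appendix D}

The upper bound in Result 2 rests on the following claim. If $d\geq3$, then for every scheme and all states $\rho$ and $\sigma$ with $\sigma>0$,
\begin{equation}\label{eq:move}
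\|\rho-\sigma\|_1\leq C\,[1+h(\rho,\sigma)]\,R^* .
\end{equation}
Given this, Eqs.~\ref{eq:control}, \ref{eq:rev} and \ref{eq:logK} yield $D(\rho\|\rH)\leq CU^{3/2}\sqrt A\log(A/\beta)R^*$. Taking expectations gives the upper bound in Eq.~\ref{eq:main}.

To prove the claim, put $\Delta=\rho-\sigma\neq0$, $\delta=\|\Delta\|_1\leq2$, $\tau=(\rho+\sigma)/2$, $h=h(\rho,\sigma)$ and $\ell=\lfloor d/3\rfloor$. Order the eigenvectors of $\Delta$ by decreasing eigenvalue. Use three consecutive groups of $\ell$ of them, starting from the top, to write
\[
\CC^d=(\CC^3\otimes\CC^\ell)\oplus\CC^{d-3\ell},
\]
where group $a\in\{1,2,3\}$ spans $\ket a\otimes\CC^\ell$. Let $\tau'$ and $\tau''$ be the two diagonal blocks of $\tau$, and $\pi=\Tr_{\CC^3}\tau'$. For a unit vector $v\in\CC^3$, define a state and a projector orthogonal to it:
\[
\tau_v=\left[\tfrac12(\Id-\proj v)\otimes\pi\right]\oplus\tau'',\qquad Q_v=(\proj v\otimes\Id)\oplus0 .
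\]

\emph{Step 1: on average, $\Delta$ remains hard to detect at $\tau_v$.} Averaging over the nine Weyl unitaries on $\CC^3$ maps $\tau'$ to $\frac13\Id\otimes\pi$, so $\tau'\leq3\,\Id\otimes\pi$. Hence $\tau\leq2(\tau'\oplus\tau'')\leq6[(\Id\otimes\pi)\oplus\tau'']$.

Fix a nonzero effect $E$. The positive functional $X\mapsto\Tr[E((X\otimes\pi)\oplus0)]$ has the form $\sum_{a=1}^3f_a\langle e_a|X|e_a\rangle$, with $f_a\geq0$ and unit vectors $e_a$. Put $f_0=\Tr[E(0\oplus\tau'')]$ and $f=\sum_{a=0}^3f_a$, so that $f\geq\Tr[E\tau]/6$. Then
\[
\Tr[E\tau_v]=f_0+\tfrac12\sum_{a=1}^3f_ay_a,\qquad y_a=1-|\langle e_a|v\rangle|^2 .
\]
For Haar-random $v$, each $y_a$ has density $2y$ on $[0,1]$, so $\E_v[1/y_a]=2$. Convexity of $x\mapsto1/x$ gives
\[
\E_v\frac1{\Tr[E\tau_v]}\leq\frac1{f^2}\Big(f_0+4\sum_{a=1}^3f_a\Big)\leq\frac{24}{\Tr[E\tau]} .
\]
By Eq.~\ref{eq:mid}, $\E_v\cI_{\tau_v}(\Delta)\leq96h^2$. The cap $|v_1|^2\geq\frac{11}{12}$ has probability $\frac1{144}$. So it contains a $v$ with $\cI_{\tau_v}(\Delta)\leq(120h)^2$. Fix that $v$.

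\emph{Step 2: $\Delta$ is large on the kernel of $\tau_v$.} The sum of the $j$ largest eigenvalues of $\Delta$ is concave in $j$, vanishes at $j=0$ and $j=d$, and has maximum $\delta/2$. Since $\frac15\leq\ell/d\leq\frac13$, the eigenvalues in the first group sum to at least $\delta/10$. Those in any group sum to at least $-\delta/2$. Therefore
\[
\Tr[Q_v\Delta]\geq\frac{11}{12}\cdot\frac\delta{10}-\frac1{12}\cdot\frac\delta2=\frac\delta{20}.
\]

\emph{Step 3: a hard pair near $\tau_v$.} Let $\epsilon=1/[240(1+h)]$ and
\[
\omega=(1-2\epsilon\delta)\tau_v+\epsilon|\Delta|+\epsilon\delta\,\Id/d,\qquad\omega_\pm=\omega\pm\epsilon\Delta .
\]
These are positive definite states, with $\omega\geq\tau_v/2$ and $\Tr[Q_v\omega]\leq2\epsilon\delta$. Since $(\sqrt p-\sqrt q)^2\leq(p-q)^2/(p+q)$,
\[
h(\omega_+,\omega_-)^2\leq2\epsilon^2\cI_\omega(\Delta)\leq4\epsilon^2\cI_{\tau_v}(\Delta)\leq1 .
\]
By (iv), $G(\omega_+,\omega_-)\geq(2\epsilon\delta/20)^2/(2\epsilon\delta)=\epsilon\delta/200$. Equation~\ref{eq:two} now gives Eq.~\ref{eq:move}.

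\section{Appendix E}

This appendix proves the lower bound in Result 2, and Eq.~\ref{eq:designlow}. Both proofs fix $d\geq3$ and $\beta$ and pass to a Gaussian limit at the boundary. Such limits were combined with the semicircle law, for unhedged estimators, in Refs.~\cite{SBK,AKG}. Three standard facts are needed.

(a) Let $\Xi$ be a $k\times k$ Hermitian matrix whose Hilbert--Schmidt orthonormal coordinates are independent $\mathcal N(0,1/k)$ variables. Let $\xi_j$ be its eigenvalues, and let $z\sim\mathcal N(0,1)$ be independent of it. The event
\[
\mathcal G=\{\|\Xi\|\leq3,\ \text{at least $k/10$ of the $\xi_j$ are $\leq-1$, and}\ -1\leq z\leq0\}
\]
has probability at least an absolute constant $p_0>0$. For large $k$, this holds because $\|\Xi\|\to2$ and the spectral distribution tends to the semicircle law on $[-2,2]$, both in probability \cite{AGZ}. That law has mass greater than $0.19$ below $-1$. For each of the remaining $k$, the event has nonempty interior.

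(b) Let $\Phi_n$ be random concave functions with values in $[-\infty,\infty)$ and unique maximizers. Suppose their finite-dimensional distributions on an open convex set $O$ converge to those of a finite concave function $\Phi$, which almost surely has a unique maximizer in $O$. Then the maximizers converge in distribution. This is the usual convexity argument \cite{HP}. Pointwise convergence of concave functions is locally uniform on $O$. Once $\Phi_n$ is larger at the limiting maximizer than on a small sphere around it, concavity puts its global maximizer inside that sphere.

(c) Let $\phi(p,q)=p\log(p/q)-p+q$, which is nonnegative and homogeneous of degree one. By data processing, $D(\rho\|\sigma)\geq\sum_j\phi(\langle e_j|\rho|e_j\rangle,\langle e_j|\sigma|e_j\rangle)$ for every orthonormal family $\{e_j\}$.

\medskip
\emph{The scheme for Result 2.} Put $k=d-2$ and $\CC^d=\CC\ket0\oplus\CC\ket1\oplus\CC^k$. Let $n$ be a large integer and $\eta=1/(n\sqrt k)$. For a state $\sigma$, write $\sigma_{11}=\langle1|\sigma|1\rangle$, and $\sigma_B$ for its $k\times k$ block. Use the following $d^2-1$ coordinates $y_j$:
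\begin{itemize}
\item $y_0=\sigma_{11}$;
\item the $k^2$ orthonormal coordinates of $\sigma_B+\eta\sigma_{11}\Id_k$;
\item the real and imaginary parts of the entries above the three diagonal blocks.
\end{itemize}
Each has the form $y_j=\Tr[\sigma O_j]$ with $\|O_j\|\leq1$. Conversely, $\sigma=\proj0+\sum_jy_jB_j$, where
\[
B_0=\proj1-\eta\Id_k-(1-k\eta)\proj0,\qquad\|B_0\|_1=2,\qquad\|B_j\|_1\leq2\sqrt k .
\]
Measure the two-outcome POVM $(\Id\pm O_0)/2$ on $n^2$ copies, and each other $(\Id\pm O_j)/2$ on $n^4$ copies.

\emph{Its minimax risk.} Let $\hat y_j$ be the sample means. Put $w_0=1/n$, and $w_j=d/n^2$ for $j\neq0$. Then $\zeta=\max_j|\hat y_j-y_j(\rho)|/w_j$ satisfies $\E\zeta^2\leq2$ for every $\rho$. Let $\sigma$ be a state minimizing $\max_j|\hat y_j-y_j(\sigma)|/w_j$.

Put $S=\sum_jw_j|B_j|>0$ and $s=\Tr S$, so that $s\leq3/n$ for large $n$. We have $\rho\leq\sigma+2\zeta S$ and $\|\rho-\sigma\|_1\leq2\zeta s$. The estimate $\tilde\rho=(\sigma+S)/(1+s)$ therefore obeys
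\[
\rho\leq(1+2\zeta)(1+s)\tilde\rho,\qquad\|\rho-\tilde\rho\|_1\leq2(1+\zeta)s .
\]
By Eq.~\ref{eq:rev}, $R^*\leq C/n$ for all large $n$.

\emph{The limit of HMLE.} Parametrize states by $(a,Y,b)$, where $\sigma_{11}=a/n$, $\sigma_B=\eta Y/n$, and the off-block coordinates are $b/n^2$. Let the true state be $(\lambda,0,0)$, with $\lambda\geq0$ chosen below. All its coordinates $y_j$ tend to zero.

For $M$ tosses of a $\pm1$ coin with mean $y\to0$, the log-likelihood ratio of $y+t/\sqrt M$ to $y$ tends to $zt-t^2/2$, with $z$ standard normal. This follows from Taylor expansion and the central limit theorem. For our three kinds of coordinate, $t$ is $a-\lambda$, $[Y+(a-\lambda)\Id]/\sqrt k$ and $b$.

Conjugating $\sigma$ by $1\oplus\sqrt n\oplus\sqrt{n/\eta}\,\Id_k$ gives a matrix that tends to $1\oplus a\oplus Y$. So on $\{a>0,\ Y>0\}$, up to terms independent of $(a,Y,b)$, the hedged log-likelihood tends to
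\[
\Phi=-\tfrac12(a-\lambda-z)^2-\tfrac1{2k}\|Y+(a-\lambda)\Id-k\Xi\|_2^2-\tfrac12|b-z'|^2+\beta\log a+\beta\log\det Y,
\]
where $z'$ is an independent standard normal vector. This function has a unique maximizer, which I again call $(a,Y,b)$. By (b), (c) and Fatou's lemma,
\begin{equation}\label{eq:fatou}
\liminf_{n\to\infty}n\bar R_\beta\geq\E\,\phi(\lambda,a).
\end{equation}

Stationarity in $Y$ reads $k\beta Y^{-1}=Y+(a-\lambda)\Id-k\Xi$, so $Y$ commutes with $\Xi$. Let $L_j>0$ be the eigenvalues of $k\beta Y^{-1}$, and $\bar L$ their mean. The stationarity equations for $Y$ and $a$ become
\begin{equation}\label{eq:stat}
L_j=k\beta/L_j+a-\lambda-k\xi_j,\qquad\beta/a=a-\lambda-z+\bar L .
\end{equation}
Put $T=\sqrt{k(k+\beta)}$, and work on the event $\mathcal G$. There are two cases.

If $T^2/\beta\geq(441e)^2$, choose $\lambda=T/21$. When $\xi_j\leq-1$, Eq.~\ref{eq:stat} gives $L_j+\lambda\geq k\beta/L_j+k$. Multiplying by $L_j+\lambda\geq\max(L_j,k)$ gives $(L_j+\lambda)^2\geq T^2$. Thus $\bar L\geq(T-\lambda)/10=2\lambda$, and so $\beta/a\geq\lambda$. Hence
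\[
\phi(\lambda,a)\geq\lambda\left[\log(\lambda^2/\beta)-1\right]\geq\tfrac12\lambda\log(T^2/\beta).
\]

Otherwise, choose $\lambda=0$. Either $L_j$ or $k\beta/L_j$ is at most $\sqrt{k\beta}$, so $L_j\leq\sqrt{k\beta}+a+3k\leq a+4T$. Then $a(2a+5T)\geq\beta\geq cT^2$, and so $\phi(0,a)=a\geq cT$.

Since $A/9\leq T^2\leq A$, both cases give $\phi(\lambda,a)\geq c\sqrt A\log(A/\beta)$ on $\mathcal G$. Together with Eq.~\ref{eq:fatou} and $R^*\leq C/n$, this completes the proof of Result 2.

\medskip
\emph{The uniform POVM.} Now put $r=\lceil d/2\rceil\geq2$ and $k=d-r\geq d/3$, so that $d/(r-1)\leq4$. Let $\rho_\circ=(\Id_r/r)\oplus0$. Every traceless Hermitian $\Delta$ is uniquely a sum $\Delta_X+\Delta'$, where $\Delta_X=[-(\Tr X)\Id_r/r]\oplus X$, and $\Delta'$ is traceless with zero $k\times k$ block.

A Haar vector is $\psi=\sqrt w\,\psi_1\oplus\sqrt{1-w}\,\psi_2$, where $\psi_1$ and $\psi_2$ are Haar, $w\sim\mathrm{Beta}(r,k)$, and all three are independent. The single-copy Fisher information at $\rho_\circ$ is $F(\Delta)=dr\,\E[\ev\Delta^2/w]$. It is positive definite, and it is finite because $r\geq2$.

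The quantity $\ev{\Delta_X}=(1-w)\langle\psi_2|X|\psi_2\rangle-w\Tr X/r$ does not depend on $\psi_1$, whereas $\ev{\Delta'}$ averages to zero over $\psi_1$. So $F(\Delta)=F(\Delta_X)+F(\Delta')$. Using
\[
\E w=\frac rd,\qquad\E\frac{(1-w)^2}w=\frac{k(k+1)}{d(r-1)},\qquad\E\langle\psi_2|X|\psi_2\rangle^2=\frac{\Tr X^2+(\Tr X)^2}{k(k+1)},
\]
we obtain
\begin{equation}\label{eq:F}
F(\Delta_X)=\frac{r\Tr X^2+(\Tr X)^2}{r-1}.
\end{equation}

Parametrize states as $\rho_\circ+\Delta/\sqrt N$, and let the true state have $\Delta=\Delta_{\lambda\Id}$. Under $\rho_\circ$, the score $u=\ev\Delta/\ev{\rho_\circ}$ has mean zero and variance $F(\Delta)$. So the log-likelihood ratio is
\[
\sum_i\log(1+u_i/\sqrt N)=N^{-1/2}\sum_iu_i-F(\Delta)/2+o_P(1).
\]
By Le Cam's third lemma \cite{vdV}, the same expansion holds under the true state. The normal limit of $N^{-1/2}\sum_iu_i$ is then shifted by the Fisher inner product of $\Delta$ with $\Delta_{\lambda\Id}$. For $X>0$, the log-determinant is $\log\det X+o(1)$ plus a term independent of $\Delta$.

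The limiting hedged log-likelihood thus separates into a strictly concave quadratic in $\Delta'$ and
\[
\sqrt{\frac{rk}{r-1}}\,\Tr[\Xi X]+\frac{z\Tr X}{\sqrt{r-1}}-\tfrac12F(\Delta_{X-\lambda\Id})+\beta\log\det X .
\]
The Gaussian terms here have the variance required by Eq.~\ref{eq:F}. As before, the maximizer commutes with $\Xi$. Its eigenvalues $x_j>0$, with mean $\bar x$, satisfy
\begin{equation}\label{eq:stat2}
\frac\beta{x_j}=\frac{rx_j+k\bar x-d\lambda}{r-1}-\sqrt{\frac{rk}{r-1}}\,\xi_j-\frac z{\sqrt{r-1}} .
\end{equation}
Apply (c) to the eigenvectors of the estimate's $k\times k$ block. With (b) and Fatou's lemma, this gives $\liminf\sqrt N\bar R_\beta\geq\E\sum_j\phi(\lambda,x_j)$. Work again on $\mathcal G$.

If $k/\beta\geq(16e)^2$, choose $\lambda=\sqrt k/8$. When $\xi_j\leq-1$, Eq.~\ref{eq:stat2} gives $\beta/x_j\geq\sqrt k/2$, so $\lambda/x_j\geq k/(16\beta)$. Hence $\sum_j\phi(\lambda,x_j)\geq k^{3/2}\log(k/\beta)/160$.

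Otherwise, choose $\lambda=0$. Average Eq.~\ref{eq:stat2} over $j$ and use convexity of $1/x$ to get $\beta/\bar x\leq4\bar x+6\sqrt k$. Since $k\leq C\beta$, this gives $\bar x\geq c\sqrt\beta$. Hence $\sum_j\phi(0,x_j)=k\bar x\geq ck\sqrt\beta$.

Both bounds are at least $c\,d\sqrt{d+\beta}\log(2+d/\beta)$ in their respective cases, which proves Eq.~\ref{eq:designlow}.

\section{Appendix F}

It remains to show that $R^*\geq c\sqrt{d^3/N}$ for every scheme with $d\geq3$ and $N\geq d^3$. The argument bounds a mutual information, as in Ref.~\cite{Haah}.

Keep $r$, $k$, $\rho_\circ$ and $\Delta_X$ from the end of Appendix E, and put $\epsilon=\frac14\sqrt{d/N}\leq1/(4d)$. Draw a Haar unitary $V$ and reveal it to the estimator. Independently, let $\theta$ be $\Xi/3$ conditioned on $\|\Xi\|\leq3$. The true state is
\[
\rho_\theta=V(\rho_\circ+\epsilon\Delta_{\Id+\theta})V^\dagger .
\]
The Bayes risk of this problem is at most $R^*$.

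Refining effects to rank one cannot decrease Fisher information, and each $\mu_i$ has total mass $d$. Hence every scheme satisfies $\E_V\cI_{V\rho_\circ V^\dagger}(V\Delta V^\dagger)\leq NF(\Delta)$. The mutual information between $\theta$ and the data, given $V$, is at most the average relative entropy from the data distribution at $\theta$ to that at $\theta=0$. Bound this, copy by copy, by the $\chi^2$ divergence. Since $\rho_{\theta=0}\geq V\rho_\circ V^\dagger/2$, and $F(\Delta_\theta)\leq4k$ by Eq.~\ref{eq:F}, the mutual information is at most $8\epsilon^2Nk\leq\frac32k^2$.

The density of $\theta$ is at most $p_0^{-1}(9k/2\pi)^{k^2/2}$. A Gaussian maximizes differential entropy at a given second moment. So every function $\hat\theta$ of $V$ and the data satisfies
\[
\frac{k^2}2\log\frac{2\pi e\,\E\|\theta-\hat\theta\|_2^2}{k^2}\geq\frac{k^2}2\log\frac{2\pi}{9k}+\log p_0-\frac32k^2 ,
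\]
and hence $\E\|\theta-\hat\theta\|_2^2\geq ck$.

An estimator $\hat\rho$ with finite Bayes risk is almost surely positive definite. On $\|\theta\|\leq1$, the function $\theta\mapsto D(\rho_\theta\|\hat\rho)$ is nonnegative. By (i), its Hessian in a direction $X$ is at least $g_{\epsilon(\Id+\theta)}(\epsilon X)\geq\epsilon\|X\|_2^2/2$. Taking $\hat\theta$ to be its minimizer gives $D(\rho_\theta\|\hat\rho)\geq\epsilon\|\theta-\hat\theta\|_2^2/4$. Therefore $R^*\geq c\epsilon k\geq c\sqrt{d^3/N}$, which completes the proof of Result 4.

\end{document}
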